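\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Stability of Epidemics under a Given Herd Behavior:\\
A Short Proof by a Ratio Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Zhao and Zhu model herd behaviors by coupling a population game with a
degree-based mean-field epidemic. Their long-term analysis rests on a global
stability theorem for the epidemic under a fixed herd behavior. We give a short,
self-contained proof of that theorem. Above the epidemic threshold, with positive
contagion rates, the weighted distance to the positive steady state divided by
the current infection level decays exponentially. This follows by averaging one
identity, and it yields stability, attraction and an explicit rate together. The
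proof uses no invariance principle, no spectral theory and no estimate keeping
trajectories away from the disease-free state. It covers the whole original
statement except two degenerate cases in which that statement is false: zero
initial infection level, and parameters exactly at the threshold. We determine
the limit in those cases too.
\end{abstract}

\section{Introduction}

The course of an epidemic depends on how much people interact, and people adjust
their interactions to the risk of infection. Liu, Zhao and Zhu \cite{LZZ}
describe this feedback by an evolutionary game whose payoffs come from an
epidemic on a network. When the disease moves faster than the behavior, the
payoffs are evaluated at the steady state of the epidemic. One therefore needs to
know that each herd behavior determines a steady state, and that the epidemic
converges to it.

This is the content of \cite[Theorem~1]{LZZ}, the main stability theorem of that
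paper. It asserts that the zero steady state is globally asymptotically stable if
every class of players has an effective contagion rate below the recovery rate.
If every such rate is at least the recovery rate, it asserts the same of a unique
positive steady state. The difficulty lies in the second assertion.

In this paper, we prove the second assertion by comparing the error with the
trajectory itself. Let $\Theta$ be the probability that a link leads to an
infected player. It is a weighted average of the infected fractions. Let $V$ be
the average, with the same weights, of their distances to the positive steady
state. We show that
\[
  \dot\Theta=g(t)\,\Theta
  \qquad\text{and}\qquad
  \dot V\le\bigl(g(t)-\mu\bigr)V,
\]
with the same function $g$ and a constant $\mu>0$. All the nonlinearity is in
$g$, and $g$ cancels from the ratio $V/\Theta$. If $\Theta(0)>0$, the ratio
decays exponentially, and so does $V$ because $\Theta\le1$.

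As printed, the second assertion includes two cases in which it fails. If
$\Theta(0)=0$, the infection never spreads. If every occupied class has contagion
rate exactly equal to the recovery rate, there is no positive steady state. We
prove the theorem in all other cases, under weaker hypotheses, and we prove
convergence to zero in these two.

Section~\ref{sec:related} compares the argument with earlier proofs, and
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:long} contains the
proof, followed by a short derivation of the strategic substitutes property at
the steady state. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The epidemic in \cite{LZZ} is a variant of the degree-based
susceptible-infected-susceptible (SIS) model of Pastor-Satorras and Vespignani
\cite{PV}. Global stability for SIS models with an irreducible contact matrix is
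due to Lajmanovich and Yorke \cite{LY}, who used two Lyapunov functions. See
\cite{WD,dO} for the degree-based model and \cite{MMZB} for a review. The
threshold behavior is thus classical, and our contribution is the proof.

The proof in \cite{LZZ} uses a Lyapunov function with a quadratic part and a
logarithmic part. The shortest proofs known to us use a fixed norm of the error.
Fall, Iggidr, Sallet and Tewa \cite{FIST} use a weighted sum of absolute values.
Khanafer, Ba\c{s}ar and Gharesifard \cite{KBG} use a diagonal quadratic form.
J.~Liu et al.\ \cite[Proposition~5]{LPN} use the largest error relative to the
steady state. A fixed norm of the error cannot decrease at the disease-free
state, which is also an equilibrium. For example, in the present model the usual
computation for the sum of absolute values gives
$\dot V\le-\theta_{\min}\Theta(t)V$, where $\theta_{\min}$ is the least contagion
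rate. So even after specialization to this model, these proofs need a second
stage that excludes approach to the disease-free state and then deduces
convergence. The ratio $V/\Theta$ decays at a constant rate, and the second stage
disappears.

Several of our ingredients are borrowed. The scalar equation for the steady state
and the use of $\Theta$ below the threshold are standard, and both appear in
\cite{LZZ}. The numerator $V$ is a function of the type used in \cite{FIST}. Our
way of splitting the error equation has a discrete-time counterpart in Prasse and
Van Mieghem \cite[Proposition~4]{PVM}. They obtain an exponential estimate for
trajectories below the steady state, with a rate that depends on a lower bound
for the trajectory. Finally, division by a positive solution is an old device. It
underlies Bernoulli's substitution for the logistic equation and the general
relative entropy method \cite{MMP}. We are not aware of an earlier use of the
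ratio $V/\Theta$ for the present theorem.

\section{Problem setting}
\label{sec:setting}

A fraction $m^d$ of the players has degree $d\in\{1,\dots,D\}$, and
$\bar d=\sum_d d\,m^d$ is the mean degree. Players of degree $d$ choose among the
inactivity levels $0\le s^d_1<\dots<s^d_{n^d}\le1$. A herd behavior, or social
state, is a vector $x=(x^d_i)\ge0$ with $\sum_i x^d_i=m^d$ for each $d$. Let
$\lambda\ge0$ be the contagion rate and $\gamma>0$ the recovery rate. We index the
$n=\sum_d n^d$ classes by $k=(d,i)$ and put
\[
  p_k=\frac{d\,x^d_i}{\bar d},\qquad
  \theta_k=\theta^d_i=\lambda d(1-s^d_i),\qquad
  R_0=\frac1\gamma\sum_k p_k\theta_k .
\]
Then $p_k\ge0$ and $\sum_kp_k=1$. Unoccupied classes, with $p_k=0$, are allowed.
We write $\theta_{\min}$ and $\theta_{\max}$ for the least and the greatest of the
effective contagion rates $\theta_k$.

For fixed $x$, the infected fractions $I=(I_k)\in[0,1]^n$ evolve by
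\begin{equation}\label{eq:sis}
  \dot I_k=-\gamma I_k+\theta_k(1-I_k)\Theta,
  \qquad \Theta=\sum_k p_kI_k .
\end{equation}
The vector field is polynomial, with $\dot I_k\ge0$ on the face $I_k=0$ of the
cube and $\dot I_k<0$ on the face $I_k=1$. Solutions therefore remain in
$[0,1]^n$ for all $t\ge0$. Averaging \eqref{eq:sis} with the weights $p_k$ gives
\begin{equation}\label{eq:theta}
  \dot\Theta=g\,\Theta,\qquad
  g(t)=-\gamma+\sum_k p_k\theta_k\bigl(1-I_k(t)\bigr).
\end{equation}
Hence $\Theta(t)=\Theta(0)\exp\int_0^t g$ is either always positive or always
zero.

\begin{definition}
A steady state is \emph{globally asymptotically stable} on a set of initial
states if it is Lyapunov stable and every solution starting in that set converges
to it.
\end{definition}

We use the maximum norm $\|\cdot\|$. Since $\Theta$ is an average of the $I_k$,
stability statements about $I$ carry over to the pair $(I,\Theta)$ considered in
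\cite{LZZ}.

\section{Long-term behavior}
\label{sec:long}

\subsection{Steady states and their stability}

A steady state $\bar I$ with average $\bar\Theta$ satisfies
$\bar I_k=\theta_k\bar\Theta/(\gamma+\theta_k\bar\Theta)$. Averaging this formula
shows that the nonzero steady states correspond exactly to the roots
$z=\bar\Theta\in(0,1]$ of
\begin{equation}\label{eq:psi}
  \Psi(z):=\sum_k\frac{p_k\theta_k}{\gamma+\theta_kz}=1 .
\end{equation}

\begin{theorem}\label{thm:main}
Fix a social state $x$ and consider \eqref{eq:sis} on $[0,1]^n$.
\begin{enumerate}
\item[(a)] Suppose that $R_0>1$ and $\theta_{\min}>0$. There is exactly one
nonzero steady state $\bar I$, and all its entries are positive. With
$\mu=\theta_{\min}\bar\Theta>0$, every solution with $\Theta(0)>0$ satisfies
\begin{equation}\label{eq:rate}
  \|I(t)-\bar I\|\le
  \frac{\theta_{\max}}{\gamma\,\Theta(0)}\,e^{-\mu t}\,\|I(0)-\bar I\|,
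  \qquad t\ge0 .
\end{equation}
In particular, $\bar I$ is globally asymptotically stable on $\{\Theta>0\}$.
\item[(b)] Suppose that $R_0<1$, or that $R_0=1$ and $\theta_{\min}>0$. Then the
zero steady state is globally asymptotically stable on $[0,1]^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $\Psi$ is continuous and strictly decreasing, and
$\Psi(0)=R_0>1>\Psi(1)$. So \eqref{eq:psi} has exactly one root, which gives the
positive steady state $\bar I$.

Put $\delta_k=I_k-\bar I_k$ and $V=\sum_kp_k|\delta_k|$. Subtracting the
steady-state equation from \eqref{eq:sis} gives
\[
  \dot\delta_k=-(\gamma+\theta_k\bar\Theta)\,\delta_k
  +\theta_k(1-I_k)(\Theta-\bar\Theta).
\]
The functions $|\delta_k|$ are Lipschitz, so we may differentiate them almost
everywhere and integrate the resulting inequalities. Since
$\theta_k\bar\Theta\ge\mu$ and $|\Theta-\bar\Theta|\le V$,
\begin{equation}\label{eq:abs}
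  \frac{d}{dt}|\delta_k|\le-(\gamma+\mu)|\delta_k|+\theta_k(1-I_k)V .
\end{equation}
Averaging with the weights $p_k$ yields $\dot V\le(g-\mu)V$. By \eqref{eq:theta},
the function $e^{\mu t}V/\Theta$ is therefore nonincreasing. As $\Theta\le1$,
\begin{equation}\label{eq:key}
  V(t)\le\frac{V(t)}{\Theta(t)}\le e^{-\mu t}\,\frac{V(0)}{\Theta(0)} .
\end{equation}

It remains to pass to single classes, including the unoccupied ones. Let
$w=e^{\mu t}|\delta_k|$ and $M=\theta_{\max}\|\delta(0)\|/(\gamma\Theta(0))$. By
\eqref{eq:abs}, \eqref{eq:key} and $V(0)\le\|\delta(0)\|$, we have
$\dot w\le\gamma(M-w)$. Also $w(0)\le M$, because
$\theta_{\max}\ge\gamma R_0>\gamma$. Hence $w\le M$ at all times, which is
\eqref{eq:rate}. This proves convergence. It also proves Lyapunov stability, since
$\Theta(0)\ge\bar\Theta/2$ when $I(0)$ is near $\bar I$.

(b) Let $c=\gamma(1-R_0)+\theta_{\min}>0$. Since $\Theta\le1$,
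\[
  g=-\gamma(1-R_0)-\sum_kp_k\theta_kI_k\le-c\,\Theta .
\]
Thus $\dot\Theta\le-c\,\Theta^2$, and $\Theta$ decreases to $0$. Integrating
$\dot I_k\le-\gamma I_k+\theta_k\Theta(u)$ over $[u,t]$ gives
\[
  0\le I_k(t)\le e^{-\gamma(t-u)}I_k(u)+\frac{\theta_k}{\gamma}\,\Theta(u),
  \qquad 0\le u\le t .
\]
The choice $u=0$ proves Lyapunov stability, and $u=t/2$ proves convergence.
\end{proof}

We now read off \cite[Theorem~1]{LZZ}. Its first hypothesis is
$\theta_k<\gamma$ for all $k$. Then $R_0<1$, and part (b) applies. Its second
hypothesis is $\theta_k\ge\gamma$ for all $k$. Then $\theta_{\min}>0$ and
$R_0\ge1$, so part (a) gives the assertion except in the following two cases.
\begin{itemize}
\item $R_0=1$, which here means that $\theta_k=\gamma$ for every occupied class.
By part (b), every solution tends to zero. No positive steady state exists.
\item $\Theta(0)=0$. By \eqref{eq:theta}, $\Theta$ vanishes identically, and so
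$I(t)=e^{-\gamma t}I(0)$ tends to zero.
\end{itemize}
The printed assertion is false in both cases, so neither exclusion can be
avoided.

\subsection{Remarks on the ratio estimate}

The exponent $\mu$ is exact for homogeneous rates. If all $\theta_k$ equal some
$\theta>\gamma$, then $\dot\Theta=\theta\,\Theta(\bar\Theta-\Theta)$, and for
$\Theta(0)>0$ the ratio $(\Theta-\bar\Theta)/\Theta$ is a constant multiple of
$e^{-\mu t}$. Estimate \eqref{eq:key} extends this solution of the logistic
equation to heterogeneous populations.

The comparison with the trajectory also works without the product form of the
contact rates. Consider $\dot I=A(t)I$ on $[0,1]^n$, where
$A(t)=-\Gamma+\operatorname{diag}(\mathbf 1-I(t))B$, the matrix $\Gamma$ is
positive diagonal, and $B\ge0$. Assume that there is a steady state $\bar I$ with
positive entries, and that $I(0)$ has positive entries. Put
$K=\operatorname{diag}(B\bar I)$ and $\mu=\min_k(B\bar I)_k>0$. The error
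$\delta=I-\bar I$ solves $\dot\delta=(A-K)\delta$. Choose $C\ge0$ with
$|\delta(0)|\le CI(0)$ entrywise. The vectors $v_\pm=Ce^{-\mu t}I\pm\delta$ are
initially nonnegative and satisfy
\[
  \dot v_\pm=(A-K)v_\pm+Ce^{-\mu t}(KI-\mu I).
\]
The off-diagonal entries of $A-K$ and the forcing term are nonnegative, so
$v_\pm$ remain nonnegative. Therefore $|I(t)-\bar I|\le Ce^{-\mu t}I(t)$
entrywise.

\subsection{Long-term property of the game}

For completeness, we also derive the strategic substitutes property
\cite[Theorem~4]{LZZ}. The argument uses the same monotone factors as the
original one, but it does not differentiate the steady state with respect to $x$.

Assume that $\theta_k\ge\gamma$ for all $k$, the regime in which \cite{LZZ}
obtains the positive steady state. Write $\Psi_x$ for the function in
\eqref{eq:psi}, and let $\bar\Theta(x)$ be the unique root of $\Psi_x=1$ in
$[0,1)$. This root is zero exactly when $R_0=1$. By Theorem~\ref{thm:main}, the
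corresponding steady state $\bar I(x)$ is the limit of every solution with
$\Theta(0)>0$. The long-term payoffs are
\[
  F^d_i(x)=s^d_i\,r-(1-s^d_i)\,\bar I^d_i(x),
\]
where the constant $r$ is the relative reward of inactivity. For social states $x$
and $y$, write $y\succeq x$ if $\sum_{j\ge i}y^d_j\ge\sum_{j\ge i}x^d_j$ for all
$d$ and $i$.

\begin{theorem}\label{thm:sub}
If $\theta_k\ge\gamma$ for all $k$, the game $F$ is submodular. That is,
$y\succeq x$ implies
\[
  F^d_{i+1}(y)-F^d_i(y)\le F^d_{i+1}(x)-F^d_i(x)
  \qquad\text{for all $d$ and all $i<n^d$.}
\]
\end{theorem}

\begin{proof}
For $z\ge0$, the positive numbers $q^d_i(z)=\theta^d_i/(\gamma+\theta^d_iz)$
decrease with $i$. Since $\Psi_x=\bar d^{-1}\sum_{d,i}d\,x^d_iq^d_i$, summation by
parts gives $\Psi_y\le\Psi_x$. Hence $\bar\Theta(y)\le\bar\Theta(x)$. Next,
$F^d_i(x)=f^d_i(\bar\Theta(x))$, where
\[
  f^d_i(z)=s^d_i\,r-\frac{(\theta^d_i)^2z}{\lambda d\,(\gamma+\theta^d_iz)},
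  \qquad
  (f^d_i)'(z)=-\frac{\gamma}{\lambda d}\,q^d_i(z)^2 .
\]
So $f^d_{i+1}-f^d_i$ is increasing in $z$, and the inequality follows.
\end{proof}

In words, greater caution in the herd lowers the infection level, and a lower
infection level reduces each player's gain from caution. Wherever $F$ is
differentiable, shifting an infinitesimal mass from one strategy to the next
turns Theorem~\ref{thm:sub} into the matrix inequality used in \cite{LZZ}.

\section{Conclusion}
\label{sec:conclusion}

We have proved the stability theorem of \cite{LZZ} in every case in which it
holds, and found the limit in the two degenerate cases in which it does not. The
proof above the threshold rests on one observation: the error obeys the same
linear equation as the trajectory, with additional damping. For positive
contagion rates and a positive initial infection level, dividing the average
error by the infection level gives convergence at the rate
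$\theta_{\min}\bar\Theta$. Our results concern a fixed herd behavior and the
steady-state game. We have not addressed the time-dependent game of
\cite[Section~5]{LZZ}.

\end{document}
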